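# Measure Once, Serve Many: The Price of Task-Agnostic Feature Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised feature acquisition decides which views of an instance to measure before the downstream task is known, by trying to recover a pretrained representation. Whether such a policy can compete with policies built for each task has so far been an empirical question. We answer it for arbitrary data distributions and encoders. Given $d$ views, one label-free policy with budget $O(k^2\log d+k\log(1/\delta))$ matches or beats the mean squared error of the optimal task-specific adaptive $k$-view policy on all but a $\delta$-fraction of linear probes. There is no approximation factor, no additive error, and no dependence on the dimension of the representation. This budget, capped at $d$, is optimal up to a constant whenever $d\ge k^3$. With an additive error, the guarantee extends to all bounded Lipschitz losses at once. For an arbitrary distribution of probes, we identify the parameter that governs the overhead and give a guarantee for $k$-step planning on the representation-recovery loss.

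## 1 Introduction

A pretrained encoder may accept hundreds of views, such as genes, protein markers or sensor products, of which only a few can be measured on each instance. Supervised acquisition methods choose them for one prediction target. Often, however, the measurements must be made first and then serve analyses that are specified later.

Jain et al. (2026) propose to acquire the views that best recover the encoder's full-view representation. Their policy, ECHO-$k$, uses no labels, yet on a lung cancer cohort it comes within 0.4 accuracy points of a supervised multitask policy. Their theory compares two label-free greedy rules in a linear Gumbel model, and it leaves this finding unexplained.

There is reason to doubt that the finding is general. A specialist needs one direction of an $m$-dimensional representation, while a label-free policy must serve them all. The obvious reduction runs a $k$-view specialist for each vector of a random orthonormal basis, and so costs $mk$ views. We therefore ask: *how many views must a policy acquire, without knowing the task, to do as well as the best $k$-view policy that knows it?*

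The answer does not involve $m$. On a fixed instance, the specialists follow at most $d^k$ different query sequences. Running one specialist therefore reveals the predictions of a whole set of specialists, and a few such sets carry enough information to replace all of them.

**Contributions.**

1. We prove that a single label-free policy with budget $O(k^2\log d+k\log(1/\delta))$ is at least as accurate as the optimal $k$-view specialist on each of a $1-\delta$ fraction of linear probes (Theorem 3.4).
2. We prove a matching lower bound (Theorem 3.6). For $d\ge k^3$ and $\delta\le1/2$, the worst-case budget is
$$\Theta\big(\min\{d,\ k^2\log d+k\log(1/\delta)\}\big).$$
3. We extend the upper bound, with additive error $\varepsilon$, to all bounded Lipschitz decision problems on most linear heads, including softmax classification (Theorem 3.7).
4. For every distribution of probes, we analyze $k$-step planning on the recovery loss. Its budget is optimal up to constants and a polynomial change in $d$ (Theorem 4.1).

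Related work is discussed in Appendix B.

## 2 Task-Agnostic Acquisition as Competition with Specialists

**Setup.** An instance $x=(x_1,\dots,x_d)$ has $d\ge2$ views, each taking values in a finite set of arbitrary size. An *acquisition problem* consists of a distribution for $x$ and an encoder $x\mapsto z(x)\in\mathbb R^m$. Both are arbitrary.

A policy with budget $K$ is a probability distribution over the finitely many decision trees that query $K$ views, with repeats allowed. We write $\Pi_K$ for the set of these policies. The history $H_\pi$ records the tree drawn and the values observed. Any randomized procedure that acquires at most $K$ views defines a member of $\Pi_K$, since fixing its seed gives a tree.

**Objective.** The recovered representation and the recovery loss are
$$\hat z_\pi=\mathbb E[z\mid H_\pi],\qquad \mathcal L(\pi)=\mathbb E|z-\hat z_\pi|^2,$$
where $|\cdot|$ is the Euclidean norm. This is the objective of Jain et al. (2026), with the encoder's partial embedding replaced by the best estimate of $z$. It involves no labels.

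**Downstream tasks.** A linear probe $\theta\in\mathbb R^m$ has target $\langle\theta,z\rangle$. The risk of a policy, and the optimal risk with $k$ views, are
$$R(\pi,\theta)=\mathbb E\langle\theta,z-\hat z_\pi\rangle^2,\qquad R_k^\star(\theta)=\min_{\pi\in\Pi_k}R(\pi,\theta).$$
Label noise that is centered given $x$ adds the same constant to both. We write $\mathcal G(\pi,\theta)=\operatorname{Var}\langle\theta,z\rangle-R(\pi,\theta)$ for the explained variance, and define $\mathcal G_k^\star(\theta)$ likewise.

**The price of agnosticism.** Let $\gamma$ be the standard Gaussian measure. We define $K^\star(k,d,\delta)$ as the least $K$ such that every acquisition problem with $d$ views, in any dimension $m$, has a policy $\pi\in\Pi_K$ with
$$\gamma\{\theta:\ R(\pi,\theta)>R_k^\star(\theta)\}\le\delta. \tag{1}$$
Both risks are 2-homogeneous in $\theta$, so (1) bounds the fraction of directions on which $\pi$ loses. Replacing $z$ by $\Sigma^{1/2}z$ covers probes drawn from any $\mathcal N(0,\Sigma)$.

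Throughout, $1\le k\le d$ and $0<\delta\le1$. The symbols $C$ and $c$ denote positive universal constants, and
$$N=d^k,\qquad \Lambda=1+k\log d+\log(1/\delta).$$

## 3 Theoretical Guarantees

**Specialists.** For each $\theta$, let $T_\theta$ be the first tree, in a fixed enumeration, that attains $R_k^\star(\theta)$. Let $y_x(\theta)$ be its posterior-mean prediction on the instance $x$.

**Task geometry.** Let $\nu$ be a distribution of probes whose second-moment matrix $\Sigma$ is finite and invertible. We identify $v\in\mathbb R^m$ with the function $\theta\mapsto\langle\theta,v\rangle$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $P$ for the orthogonal projection onto linear functions. Then
$$\int R(\pi,\theta)\,d\nu=\mathbb E\|\hat z_\pi-z\|^2,\qquad \int R^\star_k(\theta)\,d\nu=\mathbb E\|y_x-z(x)\|^2. \tag{2}$$
The relevant property of $\nu$ is how well $n$ fixed directions can align with a random probe:
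$$\Gamma_n(\nu)=\max_{\|u_1\|,\dots,\|u_n\|\le1}\ \int\max_{i\le n}\langle\theta,u_i\rangle^2\,d\nu(\theta).$$

### 3.1 Pathwise Simulation of the Specialists

For a sequence $S\in[d]^k$, define the *cell*
$$Q_S(x)=\{\theta:\ T_\theta\text{ queries }S\text{ on }x\}.$$

**Lemma 3.1.** *For each $x$, the $N$ cells partition the set of tasks. The values of the views in $S$ determine both $Q_S(x)$ and the restriction of $y_x$ to it. A deterministic procedure with budget $k$ finds a cell of $\nu$-measure at least $1/N$.*

Observing a whole cell gives an estimate of $Py_x$ whose variance does not involve $m$.

**Lemma 3.2.** *Given $w\in\mathbb R^m$, a randomized procedure with budget $k$ returns $\xi\in\mathbb R^m$ such that, for every $x$,*
$$\mathbb E\,\xi=Py_x-w,\qquad \mathbb E\|\xi\|^2\le2\Gamma_N(\nu)\,\|y_x-w\|^2.$$

When $\nu$ has bounded density with respect to $\gamma$, the specialists can be simulated with no loss.

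**Proposition 3.3.** *Suppose $\nu\le\gamma/\delta$. A randomized procedure with budget $Ck\Lambda$ returns $\hat w\in\mathbb R^m$ such that, for every $x$,*
$$\mathbb E\|\hat w-z(x)\|^2\le\|y_x-z(x)\|^2.$$

These expectations are over the procedure's seed alone. The comparison with the given specialists therefore survives any change in the distribution of $x$.

### 3.2 Budget Bounds for Linear Probes

**Proof outline.** The argument has three steps.

1. Least squares on one cell locates $Py_x$ outside a subspace of dimension $O(\Lambda)$. Running $O(\Lambda)$ more specialists locates it inside that subspace.
2. Averaging $O(\Lambda)$ corrections from Lemma 3.2 makes the estimate unbiased, with variance at most $\|y_x-Py_x\|^2$. The specialists pay this same amount, because their predictions are nonlinear in $\theta$ while the target is linear. This proves Proposition 3.3.
3. The proposition applies to every subpopulation of probes of measure at least $\delta$. A minimax argument then turns these average guarantees into a guarantee for individual probes.

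Full proofs are in Appendix C.

**Theorem 3.4 (Universal policy).** *Every acquisition problem has a policy with budget at most $Ck\Lambda$ that satisfies (1). Hence*
$$K^\star(k,d,\delta)\le C\min\{d,\ k^2\log d+k\log(1/\delta)\}.$$

The same method gives two statements with no exceptional set.

**Corollary 3.5.** *For some $K\le Ck^2\log d$, every acquisition problem satisfies*
$$\min_{\pi\in\Pi_K}\mathcal L(\pi)\le\int R_k^\star\,d\gamma
\qquad\text{and}\qquad
\min_{\pi\in\Pi_K}\max_{|\theta|=1}R(\pi,\theta)\le\max_{|\theta|=1}\min_{\pi\in\Pi_k}R(\pi,\theta).$$

Since $\mathcal L(\pi)=\int R(\pi,\theta)\,d\gamma$, the first inequality says that the minimizer of the recovery loss matches the specialists on average. The second says that if each unit probe can be predicted to a given accuracy with its own $k$ views, then one policy predicts them all to that accuracy.

**Theorem 3.6 (Lower bound).** *For $\delta\le1/2$,*
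$$K^\star(k,d,\delta)\ge c\min\{d,\ k^2\log(e+d/k^2)+k\log(1/\delta)\}.$$

The two theorems match when $d\ge k^{3}$ and when $d=O(k^2)$. In between, they differ by a factor $O(\log k)$. Below the threshold the failure can be severe. In the problem behind the quadratic term, every specialist explains at least 48% of its target's variance, while any single policy explains at most 1% on 99% of probes.

### 3.3 Beyond the Squared Loss

A general task is a pair $(\Theta,\ell)$. The head $\Theta$ is a $q\times m$ matrix. The loss $\ell:\mathcal A\times\mathbb R^q\to[0,1]$ has an arbitrary action set $\mathcal A$ and is 1-Lipschitz in its second argument. Define
$$R(\pi;\Theta,\ell)=\inf_{a(\cdot)}\mathbb E\,\ell(a(H_\pi),\Theta z),\qquad R_k^\star(\Theta,\ell)=\min_{\pi\in\Pi_k}R(\pi;\Theta,\ell).$$
For example, $\ell(a,s)=1-\operatorname{softmax}(s)_a$ gives the classification error for labels drawn from a softmax head.

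**Theorem 3.7 (All losses at once).** *Let $|z|\le B$ with $B\ge1$, and let $0<\varepsilon\le1$. There is a policy $\pi$ with budget at most $CkB^2(\Lambda+q^2)/\varepsilon^2$ such that, for all $\Theta$ outside a set of standard Gaussian measure at most $\delta$,*
$$R(\pi;\Theta,\ell)\le R_k^\star(\Theta,\ell)+\varepsilon\qquad\text{for every such loss }\ell.$$

The loss need not be convex, and it may be chosen after both $\pi$ and $\Theta$ are known.

## 4 Methodology

### 4.1 From Simulation to Planning

The procedures above refer to the specialists. We now analyze a policy that refers only to the recovery loss, under any distribution $\nu$ as in Section 3.

**Block planner.** In each round, given the current history, run the depth-$k$ tree that minimizes the conditional expectation of $(z-\hat z)^\top\Sigma(z-\hat z)$ at the end of the round. Let $\pi_n\in\Pi_{nk}$ be the policy that runs $n$ rounds. For every isotropic $\nu$ this is the same policy, and its objective is $\mathcal L$.

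Write $\mathcal G(\pi)$ and $\mathcal G_k^\star$ for the $\nu$-averages of the explained variances.

**Theorem 4.1.**

*(i) In every acquisition problem,*
$$\mathcal G(\pi_n)\ge\big(1-e^{-n/(2\Gamma_{d^k}(\nu))}\big)\,\mathcal G_k^\star.$$

*(ii) Let $1\le K\le d/3$ and $N'=\lfloor(d/K)^{k/2}\rfloor$. For every $\nu$, there is a problem with $d$ views in which $\mathcal G_k^\star>0$ and*
$$\mathcal G(\pi)\le\frac{10K}{k\,\Gamma_{N'}(\nu)}\,\mathcal G_k^\star\qquad\text{for all }\pi\in\Pi_K.$$

Thus $3k\Gamma_{d^k}(\nu)$ views always recover half of what the specialists explain. With $d^4$ views available, at least $\min\{d^2,k\Gamma_{d^k}(\nu)/20\}$ can be necessary.

| Distribution of probes | $\Gamma_n(\nu)$ | Sufficient budget |
|---|---|---|
| Isotropic sub-Gaussian, such as random signs | $O(\log en)$ | $O(k^2\log d)$ |
| Log-concave | $O(\log^2 en)$ | $O(k^3\log^2d)$ |
| Uniform on an orthonormal basis | $\min\{m,n\}$ | $O(km)$ |

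The first two rows follow from $\Gamma_n\le n^{2/p}\sup_{\|u\|\le1}\|u\|_{L^p(\nu)}^2$ with $p=2\log(en)$ and the usual moment bounds. The last row shows that some assumption on the tasks is needed to remove the dimension.

### 4.2 When One-Step Planning Suffices

The hard problems use views that are informative only in groups of $k$. When such interactions are limited, the overhead is much smaller.

**Corollary 4.2.** *Let $\alpha\ge1$. Suppose that, for every probe and after every history, the best depth-$k$ tree reduces the risk by at most $\alpha k$ times as much as the best single view. Then $K$ rounds of the one-step planner achieve*
$$\mathcal G\ge\big(1-e^{-K/(2\alpha k\Gamma_d(\nu))}\big)\,\mathcal G_k^\star.$$

A linear encoder of independent views has $\alpha=1$. For Gaussian probes, $O(k\log d)$ views then recover 99% of $\mathcal G_k^\star$.

## 5 Conclusion

The advantage of knowing a linear downstream task can be bought back with additional measurements, whose number does not depend on the data distribution, the encoder or its dimension. For all but a constant fraction of probes, the worst-case budget is $\Theta(k^2\log d)$ when $d\ge k^3$. The guarantees on average over tasks are attained by optimizing representation recovery itself, which justifies that objective without any generative model.

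# Appendix

## A Impact and Limitations

The results bound the number of measurements. They assume that the distribution of unlabeled instances is known, and they do not give efficient algorithms: exact block planning takes time exponential in $k$. We report no experiments.

The guarantees use the conditional mean $\hat z_\pi$. A frozen encoder's partial embedding may differ from it, in which case a label-free regression onto $z$ is needed. The constant in Theorem 3.4 is large, and its budget can exceed $d$ for small panels. A particular task of interest may also lie in the exceptional set. Section 4 is more informative in these cases.

The quadratic lower bound uses views with large alphabets, and we do not know whether it holds for binary views. We do not claim that the dependence on $\varepsilon$ or $q$ in Theorem 3.7 is optimal.

## B Related Work

**Feature acquisition.** Existing theory mostly fixes one objective and studies greedy or limited-lookahead rules for it (Golovin and Krause, 2011; Covert et al., 2023; Sengupta, 2026). Label-free objectives appear in Li and Oliva (2021) and Jain et al. (2026). We know of no earlier distribution-free, dimension-free comparison between one acquisition policy and the optimal adaptive policies of many tasks.

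**Linear and nonlinear approximation.** The closest earlier inequality is Proposition 7.1 of Litvak and Tikhomirov (2018). In our terms, it treats independent scalar views, a linear encoder and Gaussian probes. It shows that some $2k$ fixed views have average risk at most 20 times that of the specialists. Its budget is smaller than ours, but Theorem 3.6 shows that no budget linear in $k$ can match the specialists in general. Dictionary selection (Krause and Cevher, 2010; Das and Kempe, 2011) also chooses features for many targets, but competes with the best shared dictionary. The hypothesis of Corollary 4.2 is an adaptive relative of Das and Kempe's submodularity ratio.

**Prediction for unknown losses.** Omnipredictors (Gopalan et al., 2022) and panpredictors (Balakrishnan et al., 2025) serve many losses from fully observed inputs. Theorem 3.7 pursues an analogous goal for the choice of what to observe.

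**Techniques.** Grouping queries by the locations they read is standard in cell-probe complexity (Miltersen et al., 1998). Lemma 3.2 uses a change of density in the style of Pisier (1986). The recursion for Theorem 4.1 is that of weighted stochastic gradient descent (Needell et al., 2016). Correcting a pilot estimate by sampling its residual follows multilevel Monte Carlo approximation (Krieg, 2019). The minimax step follows Nisan's proof of the hard-core lemma (Impagliazzo, 1995). The lower bound uses classical parity secret sharing.

## C Proofs

### C.1 Proof of Lemma 3.1

Each tree queries exactly one sequence on $x$, so the cells form a partition. Suppose that $x'$ agrees with $x$ on $S$ and that $T_\theta$ queries $S$ on $x$. By induction on the step, $T_\theta$ makes the same queries and receives the same answers on $x'$. Hence $Q_S(x)=Q_S(x')$, and $y_x=y_{x'}$ on this cell. This argument applies to any space of tasks and any kind of output.

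It also applies to prefixes. After acquiring $j_1,\dots,j_t$, we know which tasks begin with these queries, and which view each of them queries next. Acquire the next view whose group has the largest $\nu$-measure. Each step retains at least a $1/d$ fraction of the measure, so the final cell has measure at least $d^{-k}$. ∎

### C.2 Proof of Lemma 3.2

**An envelope.** Write $\Gamma=\Gamma_N(\nu)$ and set $h_0=0$. Let $u_n$ maximize $\int(u^2-h_{n-1})_+\,d\nu$ over linear functions with $\|u\|\le1$. Call the maximum $a_n$, and set $h_n=\max(h_{n-1},u_n^2)$.

The numbers $a_n$ are nonincreasing, and $\sum_{n\le N}a_n=\int h_N\,d\nu\le\Gamma$. Thus $a_{N+1}\le\Gamma/N$. Add a nonnegative constant to $h_N$ to obtain $h$ with $\int h\,d\nu=\Gamma$. For every measurable set $Q$ and every linear $u$ with $\|u\|\le1$,
$$\int_Qu^2\,d\nu\le\int_Qh\,d\nu+\Gamma/N. \tag{3}$$

**The procedure.** With probability $1/2$, draw $\theta$ from $h\,d\nu/\Gamma$ and run $T_\theta$. Otherwise, acquire a uniformly random sequence in $[d]^k$. The sequence $S$ is acquired with probability
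$$p_S=\frac1{2\Gamma}\int_{Q_S(x)}h\,d\nu+\frac1{2N}.$$
With $f=y_x-w$, return $\xi=P(f\mathbf 1_{Q_S})/p_S$. By Lemma 3.1, the acquired values determine $\xi$.

**Moments.** Summing over the partition gives $\mathbb E\xi=Pf=Py_x-w$. By Cauchy–Schwarz and (3),
$$\|P(f\mathbf 1_{Q_S})\|^2=\sup_{u\text{ linear},\,\|u\|\le1}\Big(\int_{Q_S}fu\,d\nu\Big)^2\le2\Gamma p_S\int_{Q_S}f^2\,d\nu.$$
Dividing by $p_S$ and summing over $S$ gives $\mathbb E\|\xi\|^2\le2\Gamma\|f\|^2$. ∎

### C.3 Proof of Proposition 3.3

Fix $x$, and write $y=y_x$, $J=Py$ and $\tau=\|y-J\|^2$.

For a cell $Q$ of positive measure, let $\nu_Q=\nu(\cdot\mid Q)$, with second-moment matrix $\Sigma_Q$. Let $w_Q$ be the linear least-squares fit to $y$ under $\nu_Q$. Both $\Sigma_Q$ and $w_Q$ are known once the views of the cell are acquired. Since $w_Q-J$ is the projection of $y-J$ in $L^2(\nu_Q)$,
$$(w_Q-J)^\top\Sigma_Q(w_Q-J)\le\tau_Q:=\int(y-J)^2\,d\nu_Q. \tag{4}$$

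**Step 1: a pilot estimate.** Draw $\theta\sim\nu$, run $T_\theta$, and let $Q$ be its cell. Then $\mathbb E\tau_Q=\tau$.

*Case 1: $\nu(Q)\ge e^{-5\Lambda}$.* Here $\nu_Q\le e^{6\Lambda}\gamma$. Let $U_1$ be spanned by the eigenvectors of $\Sigma_Q$ with eigenvalue below $1/2$. Let $U_2$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $2$. By Lemma D.1, the space $U=U_1+U_2$ has dimension at most $77\Lambda$.

Let $v$ be the Euclidean projection of $J-w_Q$ onto $U^\perp$. Since $U^\perp\subseteq U_1^\perp$, inequality (4) gives $|v|^2\le2\tau_Q$. Since $v\in U_2^\perp$, we get $\|v\|^2\le2|v|^2\le4\tau_Q$. As $y-J$ is orthogonal to linear functions,
$$\min_{u\in U}\|y-w_Q-u\|^2\le\tau+4\tau_Q.$$
Apply Lemma D.2 to the function $y-w_Q$ and the space $U$. Each of the $O(\Lambda)$ point evaluations costs one run of a specialist. Adding $w_Q$ to the reconstruction gives a vector $w$ with
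$$\mathbb E\big[\|y-w\|^2\,\big|\,Q\big]\le C_0(\tau+4\tau_Q).$$

*Case 2: $\nu(Q)<e^{-5\Lambda}$.* This case has probability at most $Ne^{-5\Lambda}\le e^{-4\Lambda}$. Use Lemma 3.1 to find a cell $Q'$ of measure at least $1/N$, and set $w=w_{Q'}$.

We have $\nu_{Q'}\le e^{\Lambda-1}\gamma$ and $\tau_{Q'}\le N\tau\le e^{\Lambda-1}\tau$. Lemma D.1 gives $\Sigma_{Q'}\succeq e^{1-2\Lambda}I$ and $\Sigma\preceq4\Lambda I$. By (4),
$$\|y-w\|^2=\tau+\|w-J\|^2\le\tau+4\Lambda e^{3\Lambda-2}\tau\le(1+e^{4\Lambda})\tau.$$

Combining the two cases, $O(k\Lambda)$ views yield
$$\mathbb E\|y-w\|^2\le(5C_0+2)\tau.$$

**Step 2: removing the bias.** Given $w$, run Lemma 3.2 independently $r$ times, and set $\hat w=w+\frac1r\sum_{t\le r}\xi_t$. Then $\mathbb E[\hat w\mid w]=J$. Lemma D.1 gives $\Gamma_N(\nu)\le38\Lambda$, so
$$\mathbb E\|\hat w-J\|^2\le\frac{76\Lambda}{r}(5C_0+2)\tau\le\tau\qquad\text{for } r=\lceil76\Lambda(5C_0+2)\rceil.$$
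By unbiasedness and then Pythagoras' theorem,
$$\mathbb E\|\hat w-z(x)\|^2=\|J-z(x)\|^2+\mathbb E\|\hat w-J\|^2\le\|J-z(x)\|^2+\tau=\|y-z(x)\|^2.$$
Every execution acquires $O(k\Lambda)$ views. ∎

### C.4 Proofs of Theorem 3.4 and Corollary 3.5

Let $K$ be the budget in Proposition 3.3, and let $\nu\le\gamma/\delta$. Average the proposition over $x$. Replacing $\hat w$ by the posterior mean cannot increase the error. By (2), some depth-$K$ tree $T$ therefore satisfies
$$\int\big(R(T,\theta)-R_k^\star(\theta)\big)\,d\nu\le0. \tag{5}$$
The probability measures $\nu\le\gamma/\delta$ form a convex set, and $R(\pi,\theta)=\mathbb E_{T\sim\pi}R(T,\theta)$. By Lemma D.3, one policy $\pi\in\Pi_K$ satisfies (5) for all these measures.

Let $E=\{\theta:R(\pi,\theta)>R_k^\star(\theta)\}$. If $\gamma(E)>\delta$, then $\nu=\gamma(\cdot\mid E)$ contradicts (5) for $\pi$. This proves (1). Acquiring all views gives zero risk, so also $K^\star\le d$. Theorem 3.4 follows.

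The first inequality of Corollary 3.5 is (5) with $\delta=1$. For the second, put $\rho=\max_{|\theta|=1}R_k^\star(\theta)$. Let $\nu$ be any distribution on the unit sphere, with possibly singular second-moment matrix $\Sigma$. Apply (5) with $\delta=1$ to the encoder $\Sigma^{1/2}z$. Since $R(T,\cdot)$ is a quadratic form, the resulting tree satisfies
$$\int R(T,\theta)\,d\nu=\int R(T,\Sigma^{1/2}\theta)\,d\gamma\le\int R_k^\star(\Sigma^{1/2}\theta)\,d\gamma\le\rho\operatorname{tr}\Sigma=\rho.$$
Lemma D.3 gives one policy satisfying this bound for all such $\nu$, including point masses. ∎

### C.5 Proof of Theorem 3.6

If $K<k$, let the views be independent uniform signs and let $z$ be the product of $k$ of them. Every policy in $\Pi_K$ then loses on every $\theta\ne0$. We may therefore assume $K\ge k$. Up to a factor of two in $c$, it suffices to treat the two terms separately.

**The quadratic term.** Put $t=d/k^2$, and suppose $K\le c\min\{d,k^2\log(e+t)\}$ with $c\le10^{-6}$. Then
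$$\frac dK\ge\frac1c\max\Big\{1,\frac t{\log(e+t)}\Big\}\ge\frac{\sqrt{e+t}}{3c}\ge25\sqrt{e+t}.$$
The middle inequality follows by considering $t\le6$ and $t>6$ separately. Consequently,
$$m:=\Big\lfloor\frac k2\log_5\frac dK\Big\rfloor\ge\frac{k\log(e+t)}7.$$

Let $u_1,\dots,u_n$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with $n\le5^m\le(d/K)^{k/2}$. Then $\max_i\langle\theta,u_i\rangle\ge\frac78|\theta|$ for all $\theta$. In the problem of Lemma D.4,
$$0.48|\theta|^2\le\mathcal G_k^\star(\theta)\le\operatorname{Var}\langle\theta,z\rangle\le|\theta|^2.$$
On the other hand, every $\pi\in\Pi_K$ satisfies
$$\int\frac{\mathcal G(\pi,\theta)}{|\theta|^2}\,d\gamma=\frac{\mathbb E|\hat z_\pi|^2}{m}\le\frac{6K}{km}\le42c.$$
By Markov's inequality, $\mathcal G(\pi,\theta)\le0.0048|\theta|^2$ on at least 99% of probes. Hence (1) fails.

**The confidence term.** Suppose $K\le c\min\{d,k\log(1/\delta)\}$, and put $m=\lceil3K/k\rceil\le4K/k$. Let the views be independent uniform signs. Choose $m$ disjoint blocks of $k$ views, and let $z_i$ be the product of block $i$.

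Any policy in $\Pi_K$ completes at most $m/3$ blocks, so it completes some block $i$ with probability at most $1/3$. Given the history, the products of the incomplete blocks are independent uniform signs. Thus
$$R(\pi,\theta)\ge\tfrac23\theta_i^2,\qquad R_k^\star(\theta)\le\sum_{j\ne i}\theta_j^2.$$
The policy loses whenever $\theta_i^2>3m$ and $\sum_{j\ne i}\theta_j^2\le2m$. This event has measure at least $\frac12\gamma\{\theta_i^2>3m\}\ge e^{-Cm}$. Since $m\le4c\log(1/\delta)$, this exceeds $\delta$ for small $c$. ∎

### C.6 Proof of Theorem 3.7

**Reduction to countably many losses.** Fix a countable set of 1-Lipschitz functions $\mathbb R^q\to[0,1]$ that is dense under locally uniform convergence. Let $\mathcal D$ consist of its finite nonempty subsets, regarded as losses with finitely many actions.

For fixed $\Theta$, risks depend only on the values of the functions $\ell(a,\cdot)$ at the finitely many points $\Theta z(x)$. Taking a finite net of these vectors of values shows that members of $\mathcal D$ approximate the risks of any loss, uniformly over policies. It therefore suffices to treat $\ell\in\mathcal D$.

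**Uniform estimation from cells.** Let $\nu$ be a distribution on tasks $u=(\Theta,\ell)$, with $\ell\in\mathcal D$, whose $\Theta$-marginal is at most $\gamma/\delta$. For each $u$, choose the first optimal pair of a depth-$k$ tree and a decision rule. Let $\psi_{u,x}=\ell(a,\cdot)$, where $a$ is the action this specialist takes on $x$. Define
$$F_x(v)=\int\psi_{u,x}(\Theta v)\,d\nu(u).$$
Then $\mathbb EF_x(z(x))=\int R_k^\star\,d\nu$. Let $F_{x,Q}$ be the same integral under $\nu(\cdot\mid Q)$.

Draw $u_1,\dots,u_r$ independently from $\nu$, run their specialists, and let $Q_1,\dots,Q_r$ be their cells. By Lemma 3.1, the function $\hat F=\frac1r\sum_tF_{x,Q_t}$ is determined by the record $H$ of the draws and the observations. For fixed $x$, its summands are independent and have mean $F_x$.

The $\Theta$-marginal of $\nu(\cdot\mid Q_t)$ is at most $e^{\kappa_t}\gamma$, where $\kappa_t=\log\frac1{\delta\nu(Q_t)}$. A partition into $N$ cells has entropy at most $\log N$, so $\mathbb E\kappa_t\le\Lambda$. By symmetrization with independent uniform signs $\sigma_t$, Lemma D.5 and Jensen's inequality,
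$$\mathbb E\sup_{|v|\le B}|\hat F(v)-F_x(v)|\le\frac2r\,\mathbb E\sup_{|v|\le B}\Big|\sum_t\sigma_tF_{x,Q_t}(v)\Big|\le\frac{CB(q+\sqrt\Lambda)}{\sqrt r}. \tag{6}$$
Choose $r=O(B^2(\Lambda+q^2)/\varepsilon^2)$ so that the right side is at most $\varepsilon/2$.

**Decisions.** Draw $x'$ from the posterior of $x$ given $H$, conditionally independently of $x$. For task $u$, take the action that its specialist would take on $x'$. The pairs $(x',H)$ and $(x,H)$ have the same law, so two applications of (6) bound the average loss:
$$\mathbb EF_{x'}(z(x))\le\mathbb E\hat F(z(x))+\varepsilon/2\le\mathbb EF_x(z(x))+\varepsilon.$$
Optimal decisions do at least as well. Hence some tree $T$ of depth $rk$ satisfies
$$\int\big(R(T;u)-R_k^\star(u)-\varepsilon\big)\,d\nu\le0.$$

**Minimax.** By Lemma D.3, one policy $\pi\in\Pi_{rk}$ satisfies this inequality for every admissible $\nu$. Let $E$ be the set of heads for which some $\ell\in\mathcal D$ has excess risk above $\varepsilon$. It is open, because risks are continuous in $\Theta$. If $\gamma(E)>\delta$, draw $\Theta$ from $\gamma(\cdot\mid E)$ and pair it with the first such loss. The resulting distribution is admissible and violates the inequality, a contradiction. ∎

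### C.7 Proofs of Theorem 4.1 and Corollary 4.2

**Part (i).** Put $\eta=1/(2\Gamma_N(\nu))$, $L_n=\mathbb E\|\hat z_{\pi_n}-z\|^2$ and $L^\star=\int R_k^\star\,d\nu$. After $n$ rounds, one possible continuation runs Lemma 3.2 with $w=\hat z_{\pi_n}$ and reports $w+\eta\xi$. For fixed $x$, with $y=y_x$ and $z=z(x)$,
$$\begin{aligned}\mathbb E\|w+\eta\xi-z\|^2&\le\|w-z\|^2+2\eta\langle y-w,w-z\rangle_{L^2(\nu)}+\eta\|y-w\|^2\\&=(1-\eta)\|w-z\|^2+\eta\|y-z\|^2.\end{aligned}$$
Given each history, the planner does at least as well as this continuation. By (2),
$$L_n-L_{n+1}\ge\eta(L_n-L^\star). \tag{7}$$
Hence $L_n-L^\star\le e^{-\eta n}(L_0-L^\star)$. The claim follows because $\mathcal G(\pi_n)=L_0-L_n$ and $\mathcal G_k^\star=L_0-L^\star$.

**Part (ii).** The substitution $(\theta,z)\mapsto(\Sigma^{-1/2}\theta,\Sigma^{1/2}z)$ preserves risks and $\Gamma_n$, so we may assume $\Sigma=I$. Apply Lemma D.4 to unit vectors attaining $\Gamma_{N'}(\nu)$. Then $\mathcal G_k^\star\ge0.63\,\Gamma_{N'}(\nu)$, whereas $\mathcal G(\pi)=\mathbb E|\hat z_\pi|^2\le6K/k$.

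**Corollary 4.2.** Condition on the current history $h$, and apply (7) with $k=1$ and $n=0$ to the conditional problem. The one-step planner gains at least $1/(2\Gamma_d)$ times the $\nu$-average of the best single-view gains.

The original specialist $T_\theta$ is a possible depth-$k$ continuation. By hypothesis, the best single-view gain for $\theta$ is therefore at least
$$\frac1{\alpha k}\Big(\operatorname{Var}(\langle\theta,z\rangle\mid h)-\mathbb E\big[(y_x(\theta)-\langle\theta,z\rangle)^2\,\big|\,h\big]\Big).$$
Averaging over $\theta$ and $h$ gives (7) for the one-step planner, with $\eta=1/(2\alpha k\Gamma_d)$. Iterating proves the claim. ∎

## D Technical Lemmas

### D.1 Technical Lemma 1: Measures Dominated by a Gaussian

**Lemma D.1.** *Let $\nu\le e^\kappa\gamma$ be a probability measure with second-moment matrix $\Sigma$. All eigenvalues of $\Sigma$ lie in $[e^{-2\kappa-1},4\kappa+2]$, and at most $11\kappa$ of them lie outside $[1/2,2]$. Moreover, $\Gamma_n(\nu)\le38(1+\log n+\kappa)$.*

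*Proof.* Among distributions with second-moment matrix $\Sigma$, the Gaussian $\mathcal N(0,\Sigma)$ has the largest entropy. The eigenvalues $\lambda_i$ therefore satisfy
$$\sum_i(\lambda_i-1-\log\lambda_i)\le2\,\mathrm{KL}(\nu\|\gamma)\le2\kappa.$$
Each summand is nonnegative and at least $\max\{-1-\log\lambda_i,\ \lambda_i/2-1\}$. It exceeds $0.19$ when $\lambda_i\notin[1/2,2]$. This proves the claims about eigenvalues.

Let $U$ be spanned by the unit eigenvectors $e_i$ with $\lambda_i<1/2$. For $\|u\|\le1$, write $u=u'+u''$ with $u'\in U$ and $u''\in U^\perp$. Then $\|u'\|\le1$ and $|u''|^2\le2$.

For the first component,
$$\langle\theta,u'\rangle^2\le\sum_{i:\lambda_i<1/2}\langle\theta,e_i\rangle^2/\lambda_i,$$
and the right side has integral $\dim U\le11\kappa$. For the second, $\int e^{\langle\theta,u''\rangle^2/8}\,d\nu\le\sqrt2\,e^\kappa$. By Jensen's inequality, the maximum of $n$ such squares has integral at most $8\log(\sqrt2\,ne^\kappa)$. Thus $\Gamma_n(\nu)\le22\kappa+16\log(\sqrt2\,ne^\kappa)$, which gives the bound. ∎

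### D.2 Technical Lemma 2: Optimal Sampling

**Lemma D.2** (Dolbeault and Cohen, 2022, Theorem 1). *There is a universal constant $C_0$ with the following property. For every $n$-dimensional subspace $U\subset L^2(\nu)$, there are a random sample of at most $C_0n$ points and a reconstruction map such that, for every $f\in L^2(\nu)$, the element $\tilde f\in U$ reconstructed from the sampled values satisfies*
$$\mathbb E\|f-\tilde f\|^2\le C_0\min_{u\in U}\|f-u\|^2.$$

### D.3 Technical Lemma 3: One Policy for Many Task Distributions

**Lemma D.3.** *Let $\mathcal T$ be a finite set and $\mathcal V$ a convex set of probability measures. For $T\in\mathcal T$, let $g_T$ be integrable under every $\nu\in\mathcal V$. Suppose that $\min_T\int g_T\,d\nu\le0$ for each $\nu\in\mathcal V$. Then some distribution $\pi$ on $\mathcal T$ satisfies $\sum_T\pi(T)\int g_T\,d\nu\le0$ for all $\nu\in\mathcal V$.*

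*Proof.* The vectors $(\int g_T\,d\nu)_T$ form a convex subset of $\mathbb R^{\mathcal T}$ that misses the open positive orthant. A nonzero separating functional has nonnegative coordinates and is nonpositive on this subset. Normalize its coordinates to sum to one. ∎

### D.4 Technical Lemma 4: Secret-Shared Directions

**Lemma D.4.** *Let $1\le K\le d/3$ and $n\le(d/K)^{k/2}$, and let $u_1,\dots,u_n\in\mathbb R^m$ be unit vectors. There is a problem with $d$ views and $\mathbb Ez=0$ such that, for all $\theta$ and all $\pi\in\Pi_K$,*
$$\operatorname{Var}\langle\theta,z\rangle\le|\theta|^2,\qquad\mathcal G_k^\star(\theta)\ge0.63\max_i\langle\theta,u_i\rangle^2,\qquad\mathbb E|\hat z_\pi|^2\le6K/k.$$

*Proof.* **The sets.** Put $s=\lfloor4K/k\rfloor$, and draw independent uniform $k$-subsets $S_1,\dots,S_n$ of $[d]$. A fixed $K$-set contains more than $s$ of them with probability at most
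$$\big(n(K/d)^k\big)^{s+1}<(K/d)^{2K}.$$
There are at most $(ed/K)^K\le(d/K)^{2K}$ sets of size $K$. We can therefore fix $S_1,\dots,S_n$ so that every $K$-set contains at most $s$ of them.

**The views.** Draw $Z\sim\gamma$, and put $b_i=\operatorname{sign}\langle u_i,Z\rangle$. Given $Z$, and independently for each $i$, draw uniform signs $(r_{ij})_{j\in S_i}$ conditioned to have product $b_i$. View $j$ is the tuple $x_j=(r_{ij})_{i:\,j\in S_i}$. The encoder is $z(x)=\mathbb E[Z\mid x]$. It is centered and satisfies the variance bound, and $\hat z_\pi=\mathbb E[Z\mid H_\pi]$.

**Specialists.** Acquiring $S_i$ reveals $b_i$. We have $\mathbb E[Z\mid b_i]=\beta b_iu_i$, where $\beta=\mathbb E|Z_1|$ and $\beta^2>0.63$. This explains variance at least $\beta^2\langle\theta,u_i\rangle^2$.

**General policies.** It suffices to treat a tree, with history $H$. Let $p_0$ be the law of its leaf when all the $r_{ij}$ are independent uniform signs. Given $Z$, any proper subset of the shares of $b_i$ is uniform, and a complete set of shares has at most twice the uniform probability. Each leaf completes at most $s$ sets, so $\mathbb P(H=h\mid Z)\le2^sp_0(h)$. It follows that $I(Z;H)\le s\log2$.

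A distribution with mean $v$ has divergence at least $|v|^2/2$ from $\gamma$. Therefore
$$\mathbb E|\hat z_\pi|^2\le2I(Z;H)\le2s\log2\le6K/k.\qquad∎$$

### D.5 Technical Lemma 5: A Dimension-Free Rademacher Bound

We use two published inequalities.

* **Talagrand (1996).** A probability measure $\nu$ on a Euclidean space can be coupled with $\gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.
* **Maurer (2016).** Let $\psi_1,\dots,\psi_r:\mathbb R^q\to\mathbb R$ be 1-Lipschitz, and let $\mathcal F\subset(\mathbb R^q)^r$ be bounded. For independent uniform signs,
$$\mathbb E\sup_{f\in\mathcal F}\sum_t\sigma_t\psi_t(f_t)\le\sqrt2\,\mathbb E\sup_{f\in\mathcal F}\sum_{t,i}\sigma_{ti}f_{ti}.$$

**Lemma D.5.** *For $t\le r$, let $(\Theta_t,\psi_t)$ be a random pair. Suppose that $\Theta_t\in\mathbb R^{q\times m}$ has law at most $e^{\kappa_t}\gamma$, and that $\psi_t$ takes values in a countable set of 1-Lipschitz functions $\mathbb R^q\to[0,1]$. Put $F_t(v)=\mathbb E\psi_t(\Theta_tv)$. For $B\ge1$,*
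$$\mathbb E_\sigma\sup_{|v|\le B}\Big|\sum_t\sigma_tF_t(v)\Big|\le CA,\qquad\text{where } A=B\Big(q\sqrt r+\sqrt{\textstyle\sum_t\kappa_t}\Big).$$

*Proof.* Glue Talagrand's couplings along their Gaussian marginal. This places all the pairs on one probability space with a *single* standard Gaussian matrix $G$, so that
$$\Theta_t=G+\Delta_t,\qquad\mathbb E'\|\Delta_t\|_F^2\le2\kappa_t.$$
Here $\mathbb E'$ denotes expectation on that space, which is independent of the signs.

For $j\ge0$, put $\rho_j=2^jB\sqrt q$ and
$$M_j=\sup_{|s|\le\rho_j,\ |v|\le B}\Big|\sum_t\sigma_t\psi_t(s+\Delta_tv)\Big|.$$
The terms $\psi_t(0)$ contribute at most $\sqrt r$ in expectation. After subtracting them, the process vanishes at $(s,v)=0$, so the absolute value costs at most a factor of two. Maurer's inequality then gives
$$\mathbb E_\sigma M_j\le\sqrt r+2\sqrt2\Big(\rho_j\sqrt{rq}+B\sqrt{\textstyle\sum_t\|\Delta_t\|_F^2}\Big).$$
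Changing one sign changes $M_j$ by at most $2$, so $\operatorname{Var}_\sigma M_j\le r$ by the Efron–Stein inequality. Hence $(\mathbb E_\sigma\mathbb E'M_j^2)^{1/2}\le C2^jA$.

Fix $v$ with $|v|\le B$. Let $E_j$ be the event that $j$ is the least index with $|Gv|\le\rho_j$. Since $\mathbb E'|Gv|^4\le3q^2B^4$, we have $\mathbb P'(E_j)\le48\cdot16^{-j}$. By Cauchy–Schwarz,
$$\Big|\sum_t\sigma_tF_t(v)\Big|\le\sum_{j\ge0}\mathbb E'[M_j\mathbf 1_{E_j}]\le7\sum_{j\ge0}4^{-j}(\mathbb E'M_j^2)^{1/2}.$$
The right side does not depend on $v$. Take the supremum over $v$ and then the expectation over the signs. By Jensen's inequality, the result is at most $7CA\sum_{j\ge0}2^{-j}$, which proves the lemma. ∎
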